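# A short proof of convergence for the differentially private randomized power method

Claude

*Autonomous unpublished manuscript*

## Abstract

Nicolas, Sabater, Maouche, Coates and Ben Mokhtar showed that the randomized power method stays private and accurate when its noise is scaled to the largest row norm of the iterate. Their accuracy bound rests on the noisy power method theorem of Balcan, Du, Wang and Yu, which is proved by a perturbation analysis of pseudoinverses. We replace that analysis by a few scalar inequalities for a single vector, followed backwards through the algorithm. The argument gives both of their error bounds at once, under a weaker hypothesis, and with $\sqrt{n+\log L}$ in place of $\sqrt{n\log L}$. We also prove their runtime-independent bound and make two necessary corrections to their statements.

## 1 Introduction

The private power method approximates the leading eigenvectors of a matrix by repeating three operations: multiplication, addition of Gaussian noise, and orthonormalization. Hardt and Price [3] bounded its error in terms of the gap $\lambda_k-\lambda_{k+1}$. Balcan et al. [2] showed that extra columns allow the wider gap $\lambda_k-\lambda_{q+1}$. Nicolas et al. [1] reduced the noise needed for privacy and applied [2] to obtain their main result, Theorem 3.3 of [1].

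The difficulty of that theorem lies in the wider gap. The angle between the iterate and the target space need not decrease at each step, so [2] follows a more elaborate matrix quantity. Recent analyses of related algorithms, by Aguié et al. [5] and Le et al. [6], also follow a quotient of two blocks of the iterate, and they assume a consecutive gap.

### 1.1 Contributions

- **A direct convergence proof.** A vector orthogonal to the last iterate determines a vector orthogonal to each earlier one. We show by the triangle inequality that this sequence is bounded, and the theorem follows from a geometric series. The only external inputs are standard bounds on the extreme singular values of a Gaussian matrix.
- **Two corrections.** The error bound needs a term for the finite number of iterations. The privacy guarantee needs a slightly larger noise constant at the upper end of the range of $\epsilon$. Examples justify both changes.
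- **The coherence bound.** We prove both alternatives of the runtime-independent bound, including the one that [1] attributes to earlier work. The main theorem does not depend on this part.

Section 2 fixes notation. Sections 3 to 5 state the results, and Section 6 compares the proofs. All proofs are in Appendix A, and the whole convergence argument for the main theorem is in A.3.

## 2 Background Material and Related Work

**Norms and notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $X_{i:}$ for row $i$ of $X$. The relation $w\perp X$ means $X^\top w=0$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

**Eigenvalues.** Let $A=U\Lambda U^\top\in\mathbb R^{n\times n}$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$, and let $U_j$ consist of the first $j$ columns of $U$. Fix $1\le k\le q$ and $2q\le p\le n$, with $\lambda_k>\lambda_{q+1}$. Put

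$$
\gamma=\lambda_k-\lambda_{q+1},\qquad \kappa=\frac{\lambda_k}{\gamma},\qquad m=\frac{\lambda_k+\lambda_{q+1}}2,\qquad g=\frac{\gamma}{2m}.
$$

Then $\lambda_k=(1+g)m$ and $\lambda_{q+1}=(1-g)m$. Also $\frac1{2\kappa}\le g\le\frac1\kappa\le1$ and $(1+g)^{-1}=1-\frac1{2\kappa}$.

**Coherence.** As in [1], $\mu_0=\max_{i,j}|U_{ij}|$ and $\mu_1=\max_i\|U_{i:}\|$. Since $U$ is orthogonal, $\mu_1=1$.

**Gaussian matrices.** If $Z$ is an $a\times b$ matrix of independent standard Gaussians, then

$$
\mathbb E\|Z\|\le\sqrt a+\sqrt b,\qquad \Pr\big[\|Z\|>\sqrt a+\sqrt b+t\big]\le e^{-t^2/2}\quad(t\ge0), \tag{1}
$$

$$
\mathbb E\,\sigma_{\min}(Z)^{-1}\le 2e/\sqrt b\qquad\text{if } b\ge2a. \tag{2}
$$

See [7, Theorem II.13] for (1), and [8, Proposition 10.2] for (2) with $a\ge2$. For $a=1$, the expectation in (2) equals $\sqrt{\pi/2}$ if $b=2$ and is at most $(b-2)^{-1/2}$ otherwise.

### 2.1 Differential privacy

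Following [1], symmetric matrices $A,A'$ are *adjacent* if $\sum_i\|(A-A')_{i:}\|_1^2\le1$. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(A)\in S]\le e^\epsilon\Pr[\mathcal M(A')\in S]+\delta$ for all adjacent inputs and all measurable $S$.

### 2.2 The private power method

**Algorithm 1.** Let $Z_0,\dots,Z_L$ be independent standard Gaussian $n\times p$ matrices, and obtain $X^0$ by orthonormalizing $Z_0$. For $\ell=1,\dots,L$:

1. Set $\Delta_\ell=\max_i\|X^{\ell-1}_{i:}\|$ and $G_\ell=\sigma\Delta_\ell Z_\ell$.
2. Compute $Y_\ell=AX^{\ell-1}+G_\ell$ and its QR factorization $Y_\ell=X^\ell R_\ell$.

The output is $X^L$. Each $Y_\ell$ has full column rank almost surely. We write $\Delta=\max_\ell\Delta_\ell\le1$ and $P=X^L(X^L)^\top$.

### 2.3 Existing convergence bounds

Theorem 3.3 of [1] takes $L=\Theta(\kappa\log n)$ and $\delta\le e^{-\epsilon/4}$. It asserts $(\epsilon,\delta)$-DP and, with probability $0.9$,

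$$
\|(I-P)U_k\|\le\eta,\qquad \|(I-P)A\|^2\le\lambda_{k+1}^2+\eta^2\lambda_k^2,\qquad
\eta=O\!\left(\frac{\Delta\sqrt{Ln\log(1/\delta)\log L}}{\epsilon\gamma}\right).
$$

It relies on the standing Assumption 2.1 of [1], inherited from [2, Theorem 2.2]. That assumption requires, in particular,

$$
\eta=O\!\left(\frac{\lambda_q}{\lambda_k\log n}\right). \tag{3}
$$

## 3 Runtime-Dependent Convergence Bound

**Sensitivity bound.** The first result and its argument are due to [1] (proof in A.1).

**Theorem 3.1 (Sensitivity).** *For adjacent $A,A'$ and any $X$, we have $\|(A-A')X\|_F\le\max_i\|X_{i:}\|$.*

**Privacy.** For $\epsilon>0$ and $0<\delta\le e^{-\epsilon/4}$, set

$$
\sigma=\frac{\sqrt{\beta L\log(1/\delta)}}{\epsilon},\qquad
\beta=\begin{cases}4&\text{if }\epsilon\le(8-4\sqrt2)\log(1/\delta),\\ 6&\text{otherwise.}\end{cases} \tag{4}
$$

**Theorem 3.2 (Privacy).** *With this $\sigma$, Algorithm 1 is $(\epsilon,\delta)$-DP, even if $X^0,Y_1,\dots,Y_L$ are all released.*

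The proof is in A.2.

**Convergence bound.** The main theorem is proved in A.3.

**Theorem 3.3 (Runtime-dependent bound).** *The following holds for every sufficiently large absolute constant $C$. Let $L\ge C\kappa\log n$, let $\sigma$ be given by (4), and put*

$$
\eta=\frac{C\sigma\Delta\sqrt{n+\log L}}{\gamma},\qquad \eta_L=\eta+e^{-L/(8\kappa)}.
$$

*Algorithm 1 is $(\epsilon,\delta)$-DP. On an event of probability at least $0.9$,*

$$
\|(I-P)U_k\|\le\eta_L\qquad\text{and}\qquad\|(I-P)A\|^2\le\lambda_{k+1}^2+\eta_L^2\lambda_k^2, \tag{5}
$$

*provided that*

$$
\min(\eta,1)\,\sqrt{p/n}\;L/\kappa\le1. \tag{6}
$$

Any other constant may replace the right side of (6), at the price of a larger $C$.

**Relation to the original statement.** Since $n+\log L\lesssim n\log L$, our $\eta$ satisfies the bound of Section 2.3. There are three further differences.

1. *The hypothesis is weaker.* For $L=\Theta(\kappa\log n)$, condition (6) follows from (3). It does not involve $\lambda_q$, and it holds automatically when $p=O(n/\log^2n)$.
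2. *The iteration error is explicit.* For $L=\Theta(\kappa\log n)$, the term $e^{-L/(8\kappa)}$ can be made any fixed negative power of $n$. It is at most $\eta$ once $L\ge8\kappa\log(1/\eta)$, and the theorem of [2] invoked in [1] also requires that order of iterations. Some such term is necessary (A.5).
3. *The noise constant is corrected.* The value $\beta=4$ is used throughout [1]. With that value, their privacy theorem fails at $\epsilon=4\log(1/\delta)$ (A.5). For $\epsilon\le2.34\log(1/\delta)$ our algorithm is exactly theirs.

**Idea of the proof.** If $w\perp X^\ell$, then $Aw+X^{\ell-1}G_\ell^\top w\perp X^{\ell-1}$. So a vector missed by the output undergoes a noisy power iteration in reverse time. Divide each step by the midpoint $m$ of the gap. A substantial component along $U_k$ would then grow geometrically. But the sequence ends orthogonal to the random matrix $X^0$, and we show that this keeps it bounded.

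Two classical ideas are involved. One is the duality between subspace iteration and iteration on orthogonal complements, familiar from the QR algorithm [9]. The other, from the Lyapunov–Perron method, is to estimate contracting and expanding components from opposite ends of a trajectory.

## 4 Runtime-Independent Convergence Bound

**Theorem 4.1 (Runtime-independent bound).** *Theorem 3.3 also holds with*

$$
\eta=\frac{C\sigma\,\min\big(\mu_0\sqrt{pL/\kappa},\ \mu_1\big)\sqrt{n\log L}}{\gamma}
$$

*and with (6) replaced by $\eta L/\kappa\le1$.*

For $L=\Theta(\kappa\log n)$ this is the bound of [1, Theorem 4.1], and the hypothesis again follows from (3), up to its constant.

The $\mu_1$ alternative is immediate from Theorem 3.3, because $\Delta\le1=\mu_1$. It is the only alternative proved in [1]. The known argument for $\mu_0$ [3, 4] uses invariance of the law of the iterates under sign changes of the eigenvectors. That invariance is clear for noise levels fixed in advance, but sign changes alter $\Delta_\ell$. We therefore give a proof for the adaptive noise in A.4.

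## 5 Decentralized version

In Algorithm 2 of [1], $A=\sum_{i=1}^sA^{(i)}$. Client $i$ adds independent noise of variance $\sigma^2\Delta_\ell^2/s$ to each entry of $A^{(i)}X^{\ell-1}$, and secure aggregation reveals only the sum. Given the earlier sums, this sum has the law of $Y_\ell$ in Algorithm 1. Hence the accuracy bounds, and privacy against an observer of the sums, carry over.

## 6 Comparison of the proofs

Let $U_{>q}$ consist of the last $n-q$ columns of $U$.

| Step | Proof in [1], through [2] | Proof of Theorem 3.3 here |
|---|---|---|
| Object followed | First $k$ columns of $(U_{>q}^\top X^\ell)(U_q^\top X^\ell)^\dagger$ | One vector |
| One iteration | Perturbation of a pseudoinverse | A linear identity |
| Control over the run | Separate bound on the $q$-th principal angle of each iterate | A telescoping sum |
| Subspace error | Conversion to a principal angle | Inequality (11) |
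| Low-rank error | Theorem 9.1 of [8] | The same inequality |

## 7 Conclusion

On the orthogonal complement of the iterates, the noisy power method is a linear recursion that does not involve the QR factors. The eigenvalues between $\lambda_{q+1}$ and $\lambda_k$ then need no separate analysis.

**Limitations.** We prove no bound when (6) fails. For $L=\Theta(\kappa\log n)$, this requires both $p\gtrsim n/\log^2n$ and $\eta\gtrsim1/\log n$, a range that (3) also excludes. The proof of the $\mu_0$ alternative is less elementary than that of the main theorem.

## References

[1] J. Nicolas, C. Sabater, M. Maouche, M. Coates, S. Ben Mokhtar. Differentially private and decentralized randomized power method. arXiv:2411.01931.

[2] M.-F. Balcan, S. S. Du, Y. Wang, A. W. Yu. An improved gap-dependency analysis of the noisy power method. COLT 2016. arXiv:1602.07046.

[3] M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. NIPS 2014. arXiv:1311.2495.

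[4] M. Hardt, A. Roth. Beyond worst-case analysis in private singular vector computation. STOC 2013.

[5] P. Aguié, M. Even, L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. ICML 2026. arXiv:2602.03682.

[6] D. V. Le, T. D. Nguyen, A. Ene, H. L. Nguyen. Differentially private preconditioned power iteration method for principal component analysis that adapts to the coherence. arXiv:2610.36691.

[7] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[8] N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.

[9] D. S. Watkins. Understanding the QR algorithm. *SIAM Review* 24, 1982.

[10] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.

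## A Proofs of Results

### A.1 Proof of Theorem 3.1

Put $H=A-A'$. Row $i$ of $HX$ is $\sum_jH_{ij}X_{j:}$, whose norm is at most $\|H_{i:}\|_1\max_j\|X_{j:}\|$. Square and sum over $i$. ∎

### A.2 Proof of Theorem 3.2

This is the moment calculation behind [10]. Given the earlier part of the transcript, $Y_\ell$ is Gaussian with the same variance under $A$ and $A'$. Put $F_\ell=(A-A')X^{\ell-1}/(\sigma\Delta_\ell)$, so that $\|F_\ell\|_F\le1/\sigma$. Under $A$, the log-likelihood ratio of the transcript is

$$
\mathcal L=\sum_{\ell=1}^L\Big(\langle F_\ell,Z_\ell\rangle+\tfrac12\|F_\ell\|_F^2\Big).
$$

Let $r=L/(2\sigma^2)$ and $d=\log(1/\delta)$. Successive conditioning gives $\mathbb Ee^{t\mathcal L}\le e^{t(t+1)r}$ for $t>0$. Markov's inequality with $t=\sqrt{d/r}$ gives $\Pr[\mathcal L>r+2\sqrt{rd}\,]\le\delta$. In both cases of (4),

$$
r+2\sqrt{rd}=\epsilon\Big(\frac{\epsilon}{2\beta d}+\sqrt{2/\beta}\Big)\le\epsilon .
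$$

Thus the likelihood ratio exceeds $e^\epsilon$ with probability at most $\delta$, which implies $(\epsilon,\delta)$-DP. ∎

### A.3 Proof of Theorem 3.3

Let $\Pi=I-U_qU_q^\top$ and $\rho=1-g/2$. Given $\theta>0$ and a unit vector $w_L\perp X^L$, define

$$
\theta\,w_{\ell-1}=Aw_\ell+f_\ell,\qquad f_\ell=X^{\ell-1}G_\ell^\top w_\ell\qquad(\ell=L,\dots,1). \tag{7}
$$

Since $\theta(X^{\ell-1})^\top w_{\ell-1}=Y_\ell^\top w_\ell=R_\ell^\top(X^\ell)^\top w_\ell$, we have $w_\ell\perp X^\ell$ for every $\ell$.

**Lemma A.1 (The backward sequence is bounded).** *Suppose that, for some $\tau>0$,*

- *(a) $\lambda_{q+1}\le(1-g)\theta$, and $\|G_\ell\|\le g\theta/2$ for all $\ell$;*
- *(b) $\|w\|\le\tau\|\Pi w\|$ for all $w\perp X^0$, and $\tau\rho^L\le1$;*
- *(c) $\sum_{\ell=1}^L(2+\tau\rho^{\ell-1})\|U_q^\top G_\ell\|\le\theta/2$.*

*Then $\|w_\ell\|\le6$ for $0\le\ell\le L$.*

*Proof.* Dividing $A$ and the $G_\ell$ by $\theta$, assume $\theta=1$. Put $M=\max_\ell\|w_\ell\|$, $z_\ell=\|\Pi w_\ell\|$ and $a_\ell=\|U_q^\top G_\ell\|$. Splitting $w_\ell=U_qU_q^\top w_\ell+\Pi w_\ell$ and using (a) gives

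$$
\|f_\ell\|\le a_\ell M+\tfrac g2z_\ell,\qquad z_{\ell-1}\le(1-g)z_\ell+\|f_\ell\|\le\rho z_\ell+a_\ell M .
$$

Together these imply $\|f_\ell\|\le z_\ell-z_{\ell-1}+2a_\ell M$. Since $z_L\le1$, iterating and telescoping give

$$
z_0\le\rho^L+M\sum_\ell\rho^{\ell-1}a_\ell,\qquad\sum_\ell\|f_\ell\|\le1+2M\sum_\ell a_\ell. \tag{8}
$$

Now write $w_j=w_j^-+w_j^+$, the components in the eigenspaces with eigenvalue at most $1$ and greater than $1$. By (7),

$$
\|w_{j-1}^-\|\le\|w_j^-\|+\|f_j\|,\qquad\|w_j^+\|\le\|Aw_j^+\|\le\|w_{j-1}^+\|+\|f_j\|.
$$

Sum the first inequality over $j>\ell$ and the second over $j\le\ell$. This gives $\|w_\ell\|\le\|w_L\|+\|w_0\|+\sum_j\|f_j\|$. By (b), (8) and (c),

$$
M\le1+\tau z_0+\sum_j\|f_j\|\le3+M\sum_\ell(2+\tau\rho^{\ell-1})a_\ell\le3+\frac M2. \qquad∎
$$

**Checking the hypotheses.** If $w\perp X^0$, then $Z_0^\top U_qU_q^\top w=-Z_0^\top\Pi w$. Hence

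$$
\sigma_{\min}(U_q^\top Z_0)\,\|U_q^\top w\|\le\|Z_0\|\,\|\Pi w\|.
$$

This is the usual estimate for a random start [3, Lemma 2.5]. By (1), (2) and Markov's inequality, with probability at least $0.98$,

$$
1+\|Z_0\|/\sigma_{\min}(U_q^\top Z_0)\le\tau:=C_0\sqrt{n/p}, \tag{9}
$$

where $C_0\ge1$ is absolute. Also $\tau\rho^L\le\tau e^{-L/(4\kappa)}\le1$ for large $C$. So (b) holds.

By (1), with a union bound for the first estimate and Markov's inequality for the second, with probability at least $0.98$,

$$
\max_{\ell\ge1}\|Z_\ell\|\lesssim\sqrt{n+\log L},\qquad\sum_{\ell=1}^L(2+\tau\rho^{\ell-1})\|U_q^\top Z_\ell\|\lesssim L\sqrt p+\frac{\sqrt n}g .
$$

Work on these two events, and put $\xi=\eta/7$. We have $\Delta_\ell\le\Delta$ and $\sigma\Delta\sqrt{n+\log L}=14\xi gm/C$. Therefore, for large $C$,

$$
\|G_\ell\|\le\frac{\xi gm}2,\qquad\sum_\ell(2+\tau\rho^{\ell-1})\|U_q^\top G_\ell\|\le\frac{\xi m}4\Big(1+\sqrt{p/n}\,\frac L\kappa\Big). \tag{10}
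$$

Take $\theta=m\max(1,\xi)$, so that $\xi m=\theta\min(1,\xi)$. Then (10) and (6) give (a) and (c).

**The error bounds.** We claim that every unit vector $w_L\perp X^L$ satisfies

$$
\|U_k^\top Aw_L\|\le\eta_L\lambda_k. \tag{11}
$$

If $\xi>1$, then (7) and the lemma give $\|Aw_L\|\le6\theta+\theta/2\le\eta\lambda_k$.

If $\xi\le1$, then $\theta=m$ and $\|f_\ell\|\le3\xi gm$. Put $y_0=6$, and $y_\ell=\|U_k^\top Aw_\ell\|/\lambda_k$ for $\ell\ge1$. Then $\|U_k^\top w_\ell\|\le y_\ell$ for all $\ell$, so (7) gives

$$
(1+g)\,y_\ell\le y_{\ell-1}+3\xi g .
$$

Hence $y_L\le3\xi+6(1+g)^{-L}\le\eta+6e^{-L/(2\kappa)}\le\eta_L$. This proves (11).

It follows from (11) that $\|U_k^\top w_L\|\le\eta_L$ and $\|Aw_L\|^2\le\eta_L^2\lambda_k^2+\lambda_{k+1}^2$. Taking suprema over unit vectors $w_L\perp X^L$ gives (5); if $p=n$, (5) is trivial. Privacy is Theorem 3.2. ∎

### A.4 Proof of Theorem 4.1

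Only the $\mu_0$ alternative remains. We apply the sign symmetry of [3, 4] to a larger space that does not depend on the noise levels. This costs a factor $\sqrt\kappa$, which we recover from cancellation between iterations. We use the fact that the unit sphere of $\mathbb R^j$ has a $\frac12$-net of at most $5^j$ points.

**Lemma A.2 (Row norms).** *If $L\ge\log n$, then with probability at least $0.99$, $\Delta\le\bar\Delta:=C_1\mu_0\sqrt{pL}$, where $C_1$ is absolute.*

*Proof.* Fix $\ell<L$, and let $W$ be an orthonormal basis of the column span of $[A^\ell Z_0,A^{\ell-1}Z_1,\dots,Z_\ell]$. This span has dimension at most $pL$. By induction it contains the columns of $X^\ell$, so $\|X^\ell_{i:}\|\le\|W_{i:}\|$.

Let $S=U\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_n)U^\top$, with independent uniform signs $\varepsilon_j$. Since $S$ is orthogonal and commutes with $A$, the spans of $SW$ and $W$ have the same law. Given $W$ and a unit vector $v$,

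$$
(SWv)_i=\sum_j\varepsilon_jU_{ij}(U^\top Wv)_j,
$$

and the squares of the coefficients sum to at most $\mu_0^2$. Hoeffding's inequality and a net give $\Pr[\|W_{i:}\|>2\mu_0t]\le5^{pL}e^{-t^2/2}$. Take a union bound over $i$ and $\ell$. ∎

When $\kappa=O(\log L)$, this lemma and Theorem 3.3 already suffice. For smaller gaps we need a standard martingale estimate.

**Lemma A.3.** *Let $B_j,Q_j$ be functions of $Z_0,\dots,Z_{j-1}$, where the $Q_j$ have at most $p$ columns. Suppose that $\|B_j\|\le b$, $\|B_j\|_F^2\le pb^2$ and $\|Q_j\|\le c_j$, for deterministic $b,c_j$. Then with probability at least $1-e^{-t}$,*

$$
\Big\|\sum_jB_jZ_jQ_j\Big\|\lesssim b\sqrt{p+t}\,\Big(\sum_jc_j^2\Big)^{1/2}.
$$

*Proof.* Normalize so that $b=\sum_jc_j^2=1$, and fix a unit vector $v$. Given the past, $u_j=B_jZ_jQ_jv$ is centered Gaussian. Its covariance $\Sigma$ has norm at most $c_j^2$ and trace at most $pc_j^2$. For $a>2c_j^2$ and any $x$, its conditional law therefore satisfies

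$$
\mathbb E\,e^{\|x+u_j\|^2/a}=\det(I-2\Sigma/a)^{-1/2}e^{x^\top(aI-2\Sigma)^{-1}x}\le\exp\frac{\|x\|^2+pc_j^2}{a-2c_j^2}.
$$

Apply this from the last index to the first, starting with $a=3$. All denominators are at least $1$, so $\mathbb E\exp(\|\sum_ju_j\|^2/3)\le e^p$. Markov's inequality and a net finish the proof. ∎

*Proof of the theorem.* We split the usual tangent recursion into a martingale and a remainder, as Le et al. [6] do for their algorithm.

**Setup.** Replace $\Delta_\ell$ by $\min(\Delta_\ell,\bar\Delta)$. This changes the run with probability at most $0.01$. Put $\bar\sigma=\sigma\bar\Delta/m$ and $\nu=\bar\sigma\sqrt{n\log L}$. The definition of $\eta$ and the hypothesis $\eta\le\kappa/L\le1$ give

$$
\nu/\sqrt g\lesssim\eta/C,\qquad\nu\sqrt L\lesssim1/C. \tag{12}
$$

Here and below, implicit constants do not depend on $C$.

Divide $A$ and the noise by $m$, and work in the eigenbasis. Write $A=\operatorname{diag}(\Lambda_+,\Lambda_-)$, where $\Lambda_+$ holds the $h$ eigenvalues exceeding $1$, so $k\le h\le q$. Superscripts $\pm$ denote the corresponding blocks of rows. By (1) and (9), with probability at least $0.97$, the matrix $T_0=Z_0^-(Z_0^+)^\dagger$ has norm at most $\tau$, and

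$$
\|G_\ell\|\lesssim\nu,\qquad\|G_\ell^+\|\lesssim\nu/\tau\qquad\text{for all }\ell .
$$

**Recursion.** Suppose that the columns of $\binom I{T_{\ell-1}}$ lie in the span of $X^{\ell-1}$, as they do for $\ell=1$. Put

$$
D_\ell=(X^{\ell-1})^\top\binom I{T_{\ell-1}}\Lambda_+^{-1},\qquad\bar T_\ell=\Lambda_-T_{\ell-1}\Lambda_+^{-1},\qquad N_\ell=G_\ell^--\bar T_\ell G_\ell^+ .
$$

The two blocks of $Y_\ell D_\ell$ are $I+G_\ell^+D_\ell$ and $\bar T_\ell+G_\ell^-D_\ell$. So the span property passes to

$$
T_\ell=(\bar T_\ell+G_\ell^-D_\ell)(I+G_\ell^+D_\ell)^{-1}=\bar T_\ell+(N_\ell+E_\ell)D_\ell, \tag{13}
$$

where $E_\ell=N_\ell[(I+D_\ell G_\ell^+)^{-1}-I]$. If $\|T_{\ell-1}\|\le2\tau$, then $\|D_\ell\|\le3\tau$. In that case the inverses exist by (12), and $\|N_\ell\|\lesssim\nu$ and $\|E_\ell\|\lesssim\nu^2$. Unrolling (13) gives

$$
T_\ell=\Lambda_-^\ell T_0\Lambda_+^{-\ell}+\sum_{j=1}^\ell\Lambda_-^{\ell-j}(N_j+E_j)D_j\Lambda_+^{j-\ell}. \tag{14}
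$$

**Induction.** Let $J$ consist of the first $k$ columns of $I_h$. Put $\omega=(1+g)^{-1/2}$ and $\zeta=C_2\nu/\sqrt g$, with $C_2$ a large absolute constant. By (12), $\zeta\le\frac12$ for large $C$. We claim that for all $\ell\le L$,

$$
\|T_\ell\|\le2\tau,\qquad\|T_\ell J\|\le t_\ell:=2\tau\omega^\ell+2\zeta. \tag{15}
$$

If (15) holds at time $j-1<\ell$, then

$$
\|D_j\Lambda_+^{j-\ell}\|\le3\tau,\qquad\|D_j\Lambda_+^{j-\ell}J\|\le(1+t_{j-1})\,\omega^{2(\ell-j+1)}\le(1+t_\ell)\,\omega^{\ell-j+1}.
$$

Moreover $\Lambda_-^{\ell-j}N_j=B_jZ_j$, where $B_j$ is $\Lambda_-^{\ell-j}[-\bar T_j,\ I]$ times a scalar in $[0,\bar\sigma]$ determined by the past. Since $h\le p$ and $n\le\tau^2p$, this matrix satisfies the conditions of Lemma A.3 with $b=3\tau\bar\sigma$.

Apply that lemma to the $N_j$ terms of (14), with and without the right factor $J$. In doing so, set term $j$ to zero if (15) has failed, or the recursion has become undefined, before time $j$. This rule depends only on the past. With $t=\log(200L)$, all $2L$ estimates hold with probability at least $0.99$, and $b\sqrt{p+t}\lesssim\nu$.

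Bound the $E_j$ terms by the triangle inequality, and use $\sum_{i\ge1}\omega^i\lesssim1/g$. If (15) holds before time $\ell$, we obtain

$$
\|T_\ell\|\le\tau+O(\nu\sqrt L+\nu^2L)\,\tau\le2\tau,
$$

$$
\|T_\ell J\|\le\tau\omega^\ell+O\big(\nu/\sqrt g+\nu^2/g\big)(1+t_\ell)\le\tau\omega^\ell+\zeta(1+t_\ell)\le t_\ell .
$$

This proves (15), with total failure probability at most $0.05$.

**Conclusion.** A unit vector $w\perp X^L$ satisfies $w^+=-T_L^\top w^-$. By (13) and (15),

$$
\|U_k^\top Aw\|\le\|T_L\Lambda_+J\|\le t_{L-1}+O(\nu)(1+t_{L-1})\lesssim\nu/\sqrt g+\tau e^{-L/(4\kappa)} .
$$

For large $C$, this makes $\|U_k^\top Aw\|\le\eta_L$. Since $\lambda_k\ge1$ after rescaling, (11) holds, and (5) follows as before. ∎

### A.5 Note on the two corrections

**The iteration error.** Take $k=q=1$, $p=2<n$ and $A=t\operatorname{diag}(2,1,\dots,1)$, so that $\kappa=2$. Fix $L,\epsilon,\delta$ and let $t\to\infty$. Then $\eta\to0$. The output converges almost surely to the noiseless $L$-th iterate, whose span almost surely does not contain $e_1$. Hence $\Pr[\|(I-P)U_1\|\le\eta]\to0$.

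**The noise constant.** In our notation, the privacy proof in [1] evaluates $2\sqrt{rd}$ as $\epsilon/2$ when $\beta=4$. Its value is $\epsilon/\sqrt2$. Their Theorem 3.2, which is stated for every $L$, fails in the following example.

Take $\beta=4$, $L=p=1$, $\delta=e^{-d}$, $\epsilon=4d$ and $n=d^2$, where $d$ is a large integer. Then $1/\sigma=2\sqrt d$. Let $S$ be the event that the first coordinate of the output is at least $3.2/\sqrt d$.

For $A=0$ the output is uniform on the sphere. The spherical cap bound $\Pr[x_1\ge t]\le e^{-nt^2/2}$ gives $\Pr_A[S]\le e^{-5.12d}$.

For the adjacent input $A'=e_1e_1^\top$, the first coordinate of $X^0$ equals $\Delta_1$ with probability $1/(2n)$. In that case the output is the direction of $Z_1+2\sqrt d\,e_1$. For large $d$, it lies in $S$ whenever the first coordinate of $Z_1$ is at least $1.3\sqrt d$ and the other coordinates have squared norm at most $n$. Therefore

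$$
\Pr\nolimits_{A'}[S]\ge e^{-(0.845+o(1))d}>e^{-1.12d}+e^{-d}\ge e^\epsilon\Pr\nolimits_A[S]+\delta .
$$
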